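\documentclass[letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gn}[1]{\|#1\|_{2,1}}

\title{Convexifying Attention Without Duality:\\ A short proof of the group Lasso equivalence}
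\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex reformulations describe what a neural network learns at its global optimum. For attention networks whose softmax is replaced by trainable weights on the simplex, Ergen, Neyshabur and Mehta showed that training with weight decay is a group Lasso problem over tokens, provided that there are enough heads. Their proof dualizes the problem twice and closes the duality gap through an optimization problem over measures. We give a direct proof that consists of one chain of inequalities and one linear dependence. It works for every loss function and needs only $\min\{n,N\}$ heads for $N$ samples of $n$ tokens, compared with the earlier bound $N+1$. This number is optimal in the worst case. The same argument handles vector outputs. It also handles gated ReLU layers, where we show that the original statement needs a hypothesis on the gates, and supply one.
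\end{abstract}

\section{Introduction}
Attention is the central operation of transformer networks \citep{vaswani}, and training it is a nonconvex problem. One way to understand such a problem is to find a convex program with the same optimal value and the same optimal predictions. \citet{enm} did this for a model in which each head takes a trainable convex combination of the tokens. Their main theorem identifies the training problem with a group Lasso \citep{yuan} that has one group per token. They then extend it to vector outputs and to a fully connected network (FCN) layer.

One line of work derives such equivalences by duality. \citet{pilanci} developed this method for two-layer ReLU networks, and \citet{sahiner} applied it to linear and ReLU attention. The proof of \citet{enm} belongs to this line. It rescales the weights, forms a Lagrangian dual, solves the maximization inside the dual constraint, and dualizes again with Sion's minimax theorem. A separate argument, based on semi-infinite duality and Carath\'eodory's theorem for measures, shows that no gap arises. \citet{fisher} later gave another derivation of the dual problem. We know of no earlier proof of this theorem that avoids duality.

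A second line of work compares the two problems directly. The use of the AM--GM inequality to turn weight decay into a product of norms is standard; see, e.g., \citet{neyshabur}. \citet[Theorems 2.1 and 2.2]{mishkin22} used it, together with the merging of neurons, to give duality-free proofs for two-layer ReLU and gated ReLU networks. Theirs is the closest argument to ours. In their setting each neuron belongs to one group of the convex program, whereas an attention head contributes to many groups at once. \citet[Algorithm 1]{mishkin23} prune group Lasso solutions along a linear dependence, as in the usual proof of Carath\'eodory's theorem. Our Lemma~\ref{lem:rows} is this step, applied to an arbitrary matrix.

The relevant norm also appears in matrix factorization. \citet[Section 3.2]{bach} showed, by computing a dual norm, that an $\ell_1$ norm on one factor induces the sum of the row norms, and that basis vectors give an optimal factorization. This is the finite-dimensional case of the classical identity $\ell_1\widehat{\otimes}_\pi E=\ell_1(E)$ \citep[Chapter 2]{ryan}.

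The ingredients of our proof are therefore known. Our observation is that the simplex constraint fixes the $\ell_1$ norm of one factor, so that the bound obtained by dualizing twice is just the triangle inequality. All proofs are given in Appendix~\ref{app}, and none of them relies on a result cited above.

\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item We prove the main theorem of \citet{enm} and its vector-output version without duality, measures or optimality conditions (Theorems~\ref{thm:scalar} and~\ref{thm:vector}). The proof uses neither convexity of the loss nor the existence of a minimizer.
\item For scalar outputs, we lower the sufficient number of heads from $N+1$ to $\min\{n,N\}$. We also determine the exact number needed for a given dataset (Proposition~\ref{prop:heads}).
\item We show that the gated ReLU version can fail for any number of heads if the gates are arbitrary (Example~\ref{ex:gates}). We prove it when gates are repeated or selected by the heads, and almost surely for sufficiently many random gates (Theorem~\ref{thm:fcn}).
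\end{itemize}

\subsection{Notations}
We keep the symbols of \citet{enm}: there are $N$ samples, $n$ tokens of dimension $d$, $h\ge1$ heads and $c$ outputs. We write $[n]=\{1,\dots,n\}$, $\be_k$ for a standard basis vector, and $\Delta=\{\bw\in\R^n: w_k\ge0,\ \sum_k w_k=1\}$. The $k$th rows of $\X_i$ and $\Z$, viewed as column vectors, are $\bx_{ik}$ and $\bz_k$. Finally,
\[
\ip{\Z}{\X_i}:=\operatorname{trace}(\Z^\top\X_i)=\sum_k\bx_{ik}^\top\bz_k,
\qquad
\gn{\Z}:=\sum_k\|\bz_k\|_2 .
\]

\section{Transformer networks with simplex attention}
A standard attention head maps a token matrix $\X\in\R^{n\times d}$ to $\operatorname{softmax}(\X\W_q\W_k^\top\X^\top)\X\W_v\W_o$. Each row of the softmax is a probability vector. \citet{enm} replace such a row by a parameter in $\Delta$ that is shared by all samples. With a scalar output, head $j$ is then a triple $(\bw_{1j},\bw_{2j},w_{3j})\in\Delta\times\R^d\times\R$, and it computes $\bw_{1j}^\top\X\bw_{2j}w_{3j}$. All our results concern this model and its extensions.

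Every objective below has the form
\[
\sum_{i=1}^N\loss(\text{prediction on }\X_i,\ \text{target }i)+\beta\cdot\text{cost},\qquad \beta>0 .
\]
We call two such problems \emph{equivalent} if every feasible point of either one can be converted into a feasible point of the other with the same $N$ predictions and no larger cost. Neither conversion increases the objective. Hence equivalent problems have the same infimum, and both conversions send minimizers to minimizers. This holds for any loss $\loss$. When $\loss$ is convex in its first argument, the group Lasso problems below are convex programs.

\section{Attention-only networks}

\subsection{Heads as rank-one matrices}
For $\bw\in\Delta$ and $\bv\in\R^d$, the matrix $\bw\bv^\top$ has rows $w_k\bv$. Therefore
\begin{equation}\label{eq:key}
\ip{\bw\bv^\top}{\X}=\bw^\top\X\bv,
\qquad
\gn{\bw\bv^\top}=\sum_{k=1}^n w_k\|\bv\|_2=\|\bv\|_2 .
\end{equation}
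So a head acts as a rank-one matrix whose group norm does not depend on the attention weights. Conversely, a matrix with a single nonzero row acts as a head that attends to a single token. To count heads it thus suffices to count rows, which the following lemma does.

\begin{lemma}\label{lem:rows}
For any $\X_1,\dots,\X_N,\Z\in\R^{m\times d}$ there is a matrix $\Z'\in\R^{m\times d}$ with at most $\min\{m,N\}$ nonzero rows such that $\gn{\Z'}\le\gn{\Z}$ and $\ip{\Z'}{\X_i}=\ip{\Z}{\X_i}$ for all $i\in[N]$.
\end{lemma}

\subsection{Convex optimization for scalar outputs}
For samples $\X_i\in\R^{n\times d}$ and targets $y_i\in\R$, the training problem is
\begin{equation}\label{eq:P}
\min_{\bw_{1j}\in\Delta,\ \bw_{2j}\in\R^d,\ w_{3j}\in\R}\
\sum_{i=1}^N\loss\Big(\sum_{j=1}^h\bw_{1j}^\top\X_i\bw_{2j}w_{3j},\,y_i\Big)
+\frac\beta2\sum_{j=1}^h\big(\|\bw_{2j}\|_2^2+w_{3j}^2\big).
\end{equation}

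\begin{theorem}\label{thm:scalar}
If $h\ge\min\{n,N\}$, then \eqref{eq:P} is equivalent to
\begin{equation}\label{eq:C}
\min_{\Z\in\R^{n\times d}}\ \sum_{i=1}^N\loss\big(\ip{\Z}{\X_i},y_i\big)+\beta\sum_{k=1}^n\|\bz_k\|_2 .
\end{equation}
For every $h$, the optimal value of \eqref{eq:C} is at most that of \eqref{eq:P}.
\end{theorem}

Both conversions are explicit. A network becomes the matrix
\begin{equation}\label{eq:toZ}
\Z=\sum_{j=1}^h w_{3j}\,\bw_{1j}\bw_{2j}^\top .
\end{equation}
A matrix is first reduced by Lemma~\ref{lem:rows}, and each nonzero row $\bz_k$ then becomes the head
\begin{equation}\label{eq:toW}
\Big(\be_k,\ \frac{\bz_k}{\sqrt{\|\bz_k\|_2}},\ \sqrt{\|\bz_k\|_2}\Big).
\end{equation}
Formula \eqref{eq:toW} is the recovery map of \citet[Proposition 1]{enm}. Table~\ref{tab:proofs} compares the two proofs.

Theorem~\ref{thm:scalar} is Theorem 1 of \citet{enm}, with two clarifications. First, their statement displays a factor $\frac12$ in front of the loss in \eqref{eq:C}. This is a misprint: their proof ends with \eqref{eq:C}, and the statement with the factor is false (Example~\ref{ex:sharp}). Second, their hypothesis on $h$ appears in their Appendix A.4. It is $h\ge h^*$, where $h^*\le N+1$ is the number of heads of a network that is optimal among all widths. This data-dependent form also follows from Theorem~\ref{thm:scalar}. Indeed, the theorem shows that such a network attains the value of \eqref{eq:C}, and it can be padded to any $h\ge h^*$ with idle heads $(\be_1,\mathbf 0,0)$.

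\begin{table}[t]
\centering
\caption{The steps of the original proof of Theorem~\ref{thm:scalar} and their replacements.}\label{tab:proofs}
\smallskip
\begin{tabular}{ll}
\toprule
\citet{enm} & This paper\\
\midrule
Reduction to an $\ell_1$-regularized problem & $ab\le\frac12(a^2+b^2)$\\
Lagrangian dual and its semi-infinite constraint & Triangle inequality and \eqref{eq:key}\\
Second dual, Sion's theorem, KKT conditions & Not needed\\
Strong duality over signed measures & Not needed\\
Carath\'eodory's theorem for an optimal measure & A linear dependence among rows\\
Recovery map \eqref{eq:toW} & The same\\
\bottomrule
\end{tabular}
\end{table}

The case of equality in our proof identifies the smallest possible $h^*$. This refinement is not used in the proofs of the theorems. Let $\rho(\Z)$ be the number of distinct directions $\bz_k/\|\bz_k\|_2$ among the nonzero rows of $\Z$.

\begin{proposition}\label{prop:heads}
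Suppose that each $\loss(\cdot,y_i)$ is real-valued, continuous and bounded below. Then \eqref{eq:P} and \eqref{eq:C} have the same optimal value if and only if \eqref{eq:C} has a minimizer $\Z$ with $\rho(\Z)\le h$.
\end{proposition}

In words, several tokens can share a head at no extra cost exactly when their rows point in the same direction.

\subsection{Extension to vector outputs}
For targets $\by_i\in\R^c$, \citet{enm} penalize the squared $\ell_1$ norm of each output weight:
\begin{equation}\label{eq:Pv}
\min_{\bw_{1j}\in\Delta,\ \bw_{2j}\in\R^d,\ \bw_{3j}\in\R^c}\
\sum_{i=1}^N\loss\Big(\sum_{j=1}^h(\bw_{1j}^\top\X_i\bw_{2j})\bw_{3j},\,\by_i\Big)
+\frac\beta2\sum_{j=1}^h\big(\|\bw_{2j}\|_2^2+\|\bw_{3j}\|_1^2\big).
\end{equation}

\begin{theorem}\label{thm:vector}
If $h\ge c\min\{n,N\}$, then \eqref{eq:Pv} is equivalent to
\begin{equation}\label{eq:Cv}
\min_{\Z_l\in\R^{n\times d}}\ \sum_{i=1}^N\loss\Big(\sum_{l=1}^c\ip{\Z_l}{\X_i}\be_l,\,\by_i\Big)+\beta\sum_{l=1}^c\gn{\Z_l}.
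\end{equation}
\end{theorem}

When the loss is a sum over the $c$ coordinates, this is Theorem 2 of \citet{enm}, whose recovery map likewise uses $c$ times as many heads as in the scalar case. The form \eqref{eq:Cv} also covers losses that couple the coordinates, such as softmax cross entropy.

\subsection{Networks with a gated FCN layer}
A gated ReLU \citep{fiat,mishkin22} multiplies its input by an indicator that is not trained. Fix $\bu_{1j}\in\R^n$ and $\bu_{2j}\in\R^d$. Let $\ind_{ij}$ be $1$ if $\bu_{1j}^\top\X_i\bu_{2j}\ge0$ and $0$ otherwise, and call $\bg_j=(\ind_{1j},\dots,\ind_{Nj})$ the \emph{pattern} of gate $j$. We apply the activation to each head, as in Appendix A.6 of \citet{enm}. The training problem is
\begin{equation}\label{eq:Pg}
\min_{\bw_{1j}\in\Delta,\ \bw_{2j}\in\R^d,\ \bw_{3j}\in\R^c}\
\sum_{i=1}^N\loss\Big(\sum_{j=1}^h\ind_{ij}(\bw_{1j}^\top\X_i\bw_{2j})\bw_{3j},\,\by_i\Big)
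+\frac\beta2\sum_{j=1}^h\big(\|\bw_{2j}\|_2^2+\|\bw_{3j}\|_1^2\big),
\end{equation}
and the corresponding group Lasso is
\begin{equation}\label{eq:Cg}
\min_{\Z_{jl}\in\R^{n\times d}}\ \sum_{i=1}^N\loss\Big(\sum_{l=1}^c\sum_{j=1}^h\ind_{ij}\ip{\Z_{jl}}{\X_i}\be_l,\,\by_i\Big)+\beta\sum_{l=1}^c\sum_{j=1}^h\gn{\Z_{jl}}.
\end{equation}
Their Theorem 3 asserts that these are equivalent, with no condition on the gates. Some condition is necessary, because \eqref{eq:Cg} attaches arbitrary matrices to a gate while \eqref{eq:Pg} attaches only one head. Example~\ref{ex:gates} exhibits a gap for every $h$. The equivalence does hold once enough heads can use each pattern.

\begin{theorem}\label{thm:fcn}
For any gates, the optimal value of \eqref{eq:Cg} is at most that of \eqref{eq:Pg}. The two problems are equivalent in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item Every nonzero pattern among $\bg_1,\dots,\bg_h$ occurs at least $c\min\{n,N\}$ times.
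\item We have $h\ge cN$, and each head in \eqref{eq:Pg} may select any of the $h$ gates, with repetitions allowed.
\end{enumerate}
If the pairs $(\bu_{1j},\bu_{2j})$, $j=1,2,\dots$, are independent and identically distributed, then almost surely (a) holds for all sufficiently large $h$.
\end{theorem}

Thus the original statement is correct for the random gates that its authors suggest, once the network is wide enough. The required width depends on the probabilities of the patterns.

\section{Worked examples}
Both examples use $\loss(s,y)=\frac12(s-y)^2$, $\beta=1$ and $c=1$.

\begin{example}[The number of heads in Theorem~\ref{thm:scalar} is optimal]\label{ex:sharp}
Let $d\ge2$ and $m=\min\{n,N\}$, and choose distinct unit vectors $\bv_1,\dots,\bv_m\in\R^d$. Put $\X_i=\be_i\bv_i^\top$ and $y_i=2$ for $i\le m$, and $\X_i=\mathbf 0$ and $y_i=0$ for $i>m$. With $s_k=\bv_k^\top\bz_k$, the objective of \eqref{eq:C} equals
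\[
\frac{3m}2+\sum_{k\le m}\frac12(s_k-1)^2+\sum_{k\le m}\big(\|\bz_k\|_2-s_k\big)+\sum_{k>m}\|\bz_k\|_2 .
\]
Every summand is nonnegative. They all vanish exactly when $\bz_k=\bv_k$ for $k\le m$ and $\bz_k=\mathbf 0$ for $k>m$. The unique minimizer therefore has $\rho(\Z)=m$, and by Proposition~\ref{prop:heads} the value of \eqref{eq:P} exceeds $3m/2$ whenever $h<m$. With an extra factor $\frac12$ on the loss in \eqref{eq:C}, the point $\Z=\mathbf 0$ would have objective $m$, which no network of any width reaches.
\end{example}

\begin{example}[Arbitrary gates do not suffice]\label{ex:gates}
Take Example~\ref{ex:sharp} with $n=d=N=2$ and $\bv_i=\be_i$, and let $h$ be arbitrary. Set $\bu_{1j}=(1,1)^\top$ for all $j$, $\bu_{21}=(1,1)^\top$, and $\bu_{2j}=-(1,1)^\top$ for $j\ge2$. Then $\bg_1=(1,1)$ and every other pattern is zero. Problem \eqref{eq:Cg} reduces to \eqref{eq:C} and has value $3$. Problem \eqref{eq:Pg} reduces to \eqref{eq:P} with one head, so its value is greater than $3$.
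\end{example}

\section{Conclusion}
The equivalence between simplex attention and the group Lasso rests on two conversions. Adding up the heads gives a matrix whose group norm is at most their weight decay cost. Splitting a matrix into rows gives heads whose cost equals its group norm, and $N$ rows always suffice. The same conversions treat vector outputs and show which hypothesis the gated model needs.

Like the original theorem, the argument depends on the attention weights being shared across samples, so it does not apply to input-dependent softmax attention. We have not treated the matrix-target variant in Appendix A.7 of \citet{enm}, and we do not claim that the head counts in Theorems~\ref{thm:vector} and~\ref{thm:fcn} are optimal.

\appendix
\section{Proofs of the results}\label{app}

\subsection{Proof of Lemma~\ref{lem:rows}}
Suppose that $S=\{k:\bz_k\ne\mathbf 0\}$ has more than $N$ elements. Then the $N$ equations
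\[
\sum_{k\in S}t_k\,\bx_{ik}^\top\bz_k=0,\qquad i\in[N],
\]
have a nonzero solution $(t_k)_{k\in S}$. Choose its sign so that $\sum_{k\in S} t_k\|\bz_k\|_2\ge0$. Some $t_k$ is then positive, so we can scale the solution to have $\max_k t_k=1$. Replace $\bz_k$ by $(1-t_k)\bz_k$ for each $k\in S$. This preserves every $\ip{\Z}{\X_i}$ and makes at least one more row zero. Since $1-t_k\ge0$, it lowers $\gn{\Z}$ by $\sum_{k\in S} t_k\|\bz_k\|_2\ge0$. Repeat until $|S|\le N$. \qed

\subsection{Proof of Theorem~\ref{thm:scalar}}
Given a network with any number of heads, define $\Z$ by \eqref{eq:toZ}. By \eqref{eq:key}, it makes the same predictions, and
\begin{equation}\label{eq:chain}
\gn{\Z}\le\sum_{j=1}^h|w_{3j}|\,\gn{\bw_{1j}\bw_{2j}^\top}
=\sum_{j=1}^h|w_{3j}|\,\|\bw_{2j}\|_2
\le\frac12\sum_{j=1}^h\big(\|\bw_{2j}\|_2^2+w_{3j}^2\big).
\end{equation}

Conversely, let $\Z$ be given and $h\ge\min\{n,N\}$. By Lemma~\ref{lem:rows} we may assume that $\Z$ has at most $h$ nonzero rows. Use the head \eqref{eq:toW} for each of them and leave the other heads idle. The head for row $k$ outputs $\bx_{ik}^\top\bz_k$ on $\X_i$ and costs $\|\bz_k\|_2$. So the network predicts $\ip{\Z}{\X_i}$ and costs $\gn{\Z}$. \qed

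\subsection{Proof of Proposition~\ref{prop:heads}}
Both objectives are continuous with compact sublevel sets, so both minima are attained.

Let $\Z$ minimize \eqref{eq:C}, with $\rho(\Z)\le h$. For each direction $\bv$ of its nonzero rows, let $K$ index the rows with that direction and put $s=\sum_{k\in K}\|\bz_k\|_2$. The head
\[
\Big(\frac1s\sum_{k\in K}\|\bz_k\|_2\,\be_k,\ \sqrt s\,\bv,\ \sqrt s\Big)
\]
outputs $\sum_{k\in K}\bx_{ik}^\top\bz_k$ and costs $s$. These $\rho(\Z)$ heads together attain the value of \eqref{eq:C}, which is a lower bound for \eqref{eq:P} by Theorem~\ref{thm:scalar}.

Conversely, suppose that the values agree, and apply \eqref{eq:toZ} to a minimizer of \eqref{eq:P}. The resulting $\Z$ minimizes \eqref{eq:C}, and \eqref{eq:chain} holds with equality because $\beta>0$. The first inequality in \eqref{eq:chain} is the sum over $k$ of the triangle inequalities for $\bz_k=\sum_j w_{1jk}\,w_{3j}\bw_{2j}$, so each of these is an equality. For the Euclidean norm, this forces all nonzero summands of $\bz_k$ to have the same direction. Since $w_{1jk}\ge0$, every nonzero $\bz_k$ is a positive multiple of one of the $h$ vectors $w_{3j}\bw_{2j}$. Hence $\rho(\Z)\le h$. \qed

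\subsection{Proof of Theorem~\ref{thm:vector}}
Given a network with any number of heads, put $\Z_l=\sum_j w_{3jl}\,\bw_{1j}\bw_{2j}^\top$. By \eqref{eq:key}, the predictions agree, and
\begin{equation}\label{eq:chainv}
\sum_{l=1}^c\gn{\Z_l}\le\sum_j\|\bw_{3j}\|_1\|\bw_{2j}\|_2\le\frac12\sum_j\big(\|\bw_{2j}\|_2^2+\|\bw_{3j}\|_1^2\big).
\end{equation}
Conversely, convert each $\Z_l$ into at most $\min\{n,N\}$ scalar heads by Theorem~\ref{thm:scalar}, and multiply their output weights by $\be_l$. These heads keep their cost, which totals at most $\gn{\Z_l}$, and together they output $\ip{\Z_l}{\X_i}\be_l$. Collect them over $l\in[c]$ and leave the other heads idle. \qed

\subsection{Proof of Theorem~\ref{thm:fcn}}
Given a network, let $\Z_{jl}$ be the sum of $w_{3rl}\,\bw_{1r}\bw_{2r}^\top$ over the heads $r$ that use gate $j$. Except in case (b), this is the single head $r=j$. The predictions agree by \eqref{eq:key}. The cost does not increase, by \eqref{eq:chainv} applied to the heads of each gate. This proves the first claim, and it remains to convert given matrices $\Z_{jl}$ into a network.

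\textbf{Case (a).} For each nonzero pattern $\bg$ that occurs, put $\Z_l^{\bg}=\sum_{j:\bg_j=\bg}\Z_{jl}$. Writing $\bg(i)$ for the $i$th entry of $\bg$, we have
\[
\sum_j\ind_{ij}\ip{\Z_{jl}}{\X_i}=\sum_{\bg}\bg(i)\ip{\Z_l^{\bg}}{\X_i},
\qquad
\sum_{\bg,l}\gn{\Z_l^{\bg}}\le\sum_{j,l}\gn{\Z_{jl}} .
\]
By Theorem~\ref{thm:vector}, the heads with pattern $\bg$ can be set so that their ungated outputs add up to $\sum_l\ip{\Z_l^{\bg}}{\X_i}\be_l$, at cost at most $\sum_l\gn{\Z_l^{\bg}}$. Their gates multiply this sum by $\bg(i)$, as required. Heads with the zero pattern are left idle.

\textbf{Case (b).} Fix $l$. Stack $\Z_{1l},\dots,\Z_{hl}$ into one $hn\times d$ matrix, and stack $\ind_{i1}\X_i,\dots,\ind_{ih}\X_i$ in the same way. The inner product of the two stacks is the $l$th prediction on sample $i$. By Lemma~\ref{lem:rows}, we may assume that the first stack has at most $N$ nonzero rows. For each nonzero row of $\Z_{jl}$, use the head \eqref{eq:toW} with gate $j$ and with its output weight multiplied by $\be_l$. Over all $l$, this reproduces the predictions and the cost with at most $cN$ heads. The other heads are left idle.

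\textbf{Random gates.} There are at most $2^N$ patterns. Almost surely, those of probability zero never occur and each of the others occurs infinitely often. Hence (a) holds for all sufficiently large $h$. \qed

\end{document}
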